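# The Exponent of Path Following for Well-Conditioned Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a positive definite matrix helps a path following method for the linear complementarity problem in $m$ nonnegative variables, without equality constraints. Suppose that the matrix is symmetric with condition number at most a fixed $\kappa>1$, and let

$$p=2+\tfrac4\pi\arctan\kappa^{-1/2}.$$

We show that Tseng's homotopy algorithm, given a bisection rule for the stepsize and a well centered starting point, needs $O(m^{1/p+\varepsilon})$ Newton steps per halving of the complementarity gap, for every $\varepsilon>0$. We also construct problems on which a constant-factor reduction of the gap takes $\Omega(m^{1/p-\varepsilon})$ steps. This lower bound applies to every method that moves along line segments on which the complementary products have bounded ratios. The exponent $1/p$ increases from $1/3$ to $1/2$ as $\kappa$ increases from $1$ to $\infty$. The upper bound has versions for nonsymmetric matrices and for arbitrary interior starting points. Its proof rests on finding the norm of the map $u\mapsto|u|$ on a fractional Sobolev space.

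**Key Words:** linear complementarity, path following, Newton iteration, condition number, fractional Sobolev space.

## 1. Introduction

Given an $m\times m$ matrix $Q$ and an $m$-vector $c$, the linear complementarity problem asks for an $x\in\Re^m$ with

$$x\ge0,\qquad s=Qx+c\ge0,\qquad \langle x,s\rangle=0. \tag{LCP}$$

We call $x$ *interior* if $x>0$ and $s>0$. Products, quotients and scalar functions of vectors are taken componentwise. The vector of ones is $e$, and $X$, $W$ are the diagonal matrices formed from $x$, $w$. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\|\cdot\|_1$ for the $L_1$-norm.

Throughout, $\gamma\in(0,1)$ is fixed and the following is in force.

**Assumption A:** $Q$ is positive definite (not necessarily symmetric), and $C=(I+Q)^{-1}(I-Q)$ satisfies $\|C\|\le\gamma$.

Every positive definite matrix satisfies this for some $\gamma<1$. Our upper bounds are invariant under the substitution $Q\to DQD$, $c\to Dc$, $x\to D^{-1}x$ with $D$ positive diagonal, so it suffices that some $DQD$ satisfy it. In particular, a symmetric positive definite $Q$ with condition number at most $\kappa$ can be scaled to have its spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. This corresponds to $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

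For each $w>0$ the system

$$Qx+c-w/x=0,\qquad x>0, \tag{$P_w$}$$

has a unique solution $x(w)$. Tseng [15] follows the path of these solutions, with $w$ running through the multiples of a fixed $\omega$, by taking Newton steps for $(P_w)$. He measures proximity to the path by the Lyapunov function

$$\rho_w(x)=\|(W+X\tilde QX)^{-1/2}(w-xs)\|\big/\sqrt{\min\nolimits_j w_j},\qquad \tilde Q=(Q+Q^T)/2 .$$

He needs $O(\|\omega\|/\min_j\omega_j)$ steps to halve $w$, a bound which is at best $O(\sqrt m)$. His Lyapunov function rewards positive definiteness, and he shows that free variables with a positive definite matrix do not affect the rate at all. For the sign-constrained variables, however, his rate is the same whether $Q$ is definite or only semi-definite. What is definiteness worth for these variables?

The answer is that it lowers the exponent of $m$, by an amount that can be computed exactly. Let

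$$p=3-\frac4\pi\arctan\gamma=2+\frac4\pi\arctan\frac1{\sqrt\kappa},\qquad \nu(w)=\frac{\|w\|_1}{\min_jw_j}, \tag{1.1}$$

with $\gamma$ and $\kappa$ related as above. We prove two things.

* For $2\le q<p$, starting from any interior point with products $\omega=xs$, each halving takes $O(\nu(\omega)^{1/q})$ Newton steps (Theorem 2). On the central path $\nu(\omega)=m$.
* For $q>p$, there are symmetric problems on which a constant-factor reduction takes $\Omega(m^{1/q})$ line segments, if the ratios of the products $x_js_j$ must stay bounded along the segments (Theorem 3).

The constants depend on $\gamma$, on $q$ and, in the second statement, on the bound for the ratios. For example, the worst-case exponent is $3/8$ when $\kappa=3$. [These results concern the cost of following the path. A well-conditioned problem can be solved at a rate independent of $m$ by splitting methods, which do not follow it; see [8], [12].]

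The bound $O(\sqrt m)$ for positive semi-definite $Q$ is due to Kojima, Mizuno and Yoshise [7]. It is also what the recent analysis of the primal Newton step by Ma, Végh and Vladu [9] gives for such matrices. The closest earlier upper bound is that of Vladu [16], who obtains the exponent $1/3$ for symmetric M-matrices. His proof uses the nonnegativity of their inverses, whereas we assume no sign pattern.

As for lower bounds, Todd and Ye [14] showed that long-step methods for linear programming can need $\Omega(m^{1/3})$ steps for a constant-factor reduction. Longer central paths, for linear programs with very badly scaled data, were constructed in [4] and [1]. We count line segments in a neighborhood of the path, as is done in [1]. We know of no earlier result in which the exponent varies with the condition number.

The idea of our upper bound comes from Meyers' theorem on elliptic equations [11]: a strict contraction in one norm remains a contraction in a slightly stronger norm. Here the stronger norm is a Sobolev norm of order between $1$ and $3/2$ in the path parameter. That $u\mapsto|u|$ is bounded in these norms goes back to Bourdaud and Meyer [2]. Musina and Nazarov [13] showed that it increases the norm of a sign-changing function, using the positivity in (2.5) below. We need the best constant, which we have not found in the literature.

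In §2 we collect estimates for the Newton step and for the absolute value. The algorithm is stated in §3 and analyzed in §4. The lower bound occupies §5, and §6 contains further remarks.

## 2. Technical Preliminaries

We first rewrite $(P_w)$ in the smoothed form of the classical modulus equation (cf. [3], [12]). Let $x,s\ge0$ with $xs=w$, and put $z=x-s$, $y=x+s$. Then $y=\sqrt{z^2+4w}$, and the equation $s=Qx+c$ becomes

$$z=C\sqrt{z^2+4w}+b,\qquad b=-2(I+Q)^{-1}c. \tag{2.1}$$

The right side is a contraction in $z$. Hence (2.1) has a unique solution for each $w\ge0$, and by the implicit function theorem this solution is smooth in $w>0$. Let $z^*$ be the solution for $w=0$. Then $\|z-z^*\|\le\gamma\|y-|z^*|\|$ and $\|y-\sqrt{(z^*)^2+4w}\|\le\|z-z^*\|$, so that

$$\|z-z^*\|\le\|y-|z^*|\|\le\frac1{1-\gamma}\Big\|\sqrt{(z^*)^2+4w}-|z^*|\Big\|. \tag{2.2}$$

Next we examine the Newton step. Define

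$$\|v\|_{q,w}=\Big(\sum\nolimits_jw_j|v_j|^q\big/\min\nolimits_jw_j\Big)^{1/q}.$$

This norm is unchanged when $w$ is multiplied by a positive scalar. It is at least $\max_j|v_j|$, and is therefore nonincreasing in $q$. We say that $x>0$ is *near* $x(w)$ if $\|x(w)/x-e\|_{2,w}\le1/15$.

The Newton step for $(P_w)$ at $x>0$ leads to $x^+=x(e+d)$, where

$$(W+XQX)d=w-xs. \tag{2.3}$$

As in [15], the new slack $s^+=Qx^++c$ satisfies

$$s^+=w(e-d)/x,\qquad x^+s^+=w(e-d^2). \tag{2.4}$$

Suppose that $\|d\|_{4,w}\le1/4$. Then $x^+$ is interior. Put $g=x(w)/x^+$ and $\eta=\|g-e\|_{2,w}$. By (2.4), the inequality $\langle x(w)-x^+,Q(x(w)-x^+)\rangle\ge0$ reads

$$\sum\nolimits_jw_j(g_j-1)^2/g_j\le\sum\nolimits_jw_j(g_j-1)d_j^2 .$$

Since $g_j\le1+\eta$, this gives $\eta^2/(1+\eta)\le\eta/16$, that is, $\eta\le1/15$.

In the other direction, suppose that $x$ is near $x(\bar w)$, where $\bar w$ is a positive multiple of $w$, and that $\|\log x(w)-\log x(\bar w)\|_{4,w}\le1/9$. Since $|\exp t-1|\le|t|/(1-|t|)$ for $|t|<1$, we have $\|x(w)/x(\bar w)-e\|_{4,w}\le1/8$. So $a=x(w)/x-e$ satisfies

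$$\|a\|_{4,w}\le\tfrac18\cdot\tfrac{16}{15}+\tfrac1{15}=\tfrac15 .$$

From $XQXa=w/(e+a)-xs$ and (2.3) we get

$$(W+XQX)(d-a)=-wa^2/(e+a).$$

Taking the inner product with $d-a$ yields $\|d-a\|_{2,w}\le\frac54\|a\|_{4,w}^2\le\frac1{20}$. Hence $\|d\|_{4,w}\le1/4$. We record both conclusions.

**Lemma 1** *Let $x>0$, $w>0$, and let $d$ solve (2.3).*

*(a) If $\|d\|_{4,w}\le1/4$, then $x^+$ is interior and near $x(w)$, and $\frac{15}{16}w\le x^+s^+\le w$.*

*(b) If $x$ is near $x(\bar w)$ for a positive multiple $\bar w$ of $w$, and $\|\log x(w)-\log x(\bar w)\|_{4,w}\le1/9$, then $\|d\|_{4,w}\le1/4$.*

We turn to functions of one variable. Fix $\sigma\in(1,3/2)$. Let $\mathcal U$ be the set of continuous $u:\Re\to\Re$ that equal one constant $u_\infty$ outside a bounded set. For $u\in\mathcal U$ put

$$\hat u(\xi)=\int(u(t)-u_\infty)\exp(-i\xi t)\,dt,\qquad [u]^2=\frac1{2\pi}\int|\xi|^{2\sigma}\hat u(\xi)\hat u(-\xi)\,d\xi,$$

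and let $[u,v]$ be the associated bilinear form. The seminorm $[u]$ vanishes on constants. It is finite if $u$ is smooth or piecewise linear, since then $\hat u(\xi)=O(\xi^{-2})$. Let

$$\lambda=-\sin\pi\sigma\in(0,1),\qquad k_\sigma=\lambda\,\Gamma(2\sigma+1)/\pi,\qquad h_\sigma=\Gamma(\sigma+\tfrac12)^2/\pi .$$

The inverse Fourier transform of $|\xi|^{2\sigma}$ equals $k_\sigma|t|^{-1-2\sigma}$ away from the origin. For $-1/2<\sigma<0$ the same formula holds on the whole line [5]. Consequently, if $f,g\ge0$ are continuous, piecewise linear, and supported on bounded intervals with disjoint interiors, then

$$[f,g]=k_\sigma\iint\frac{f(t)g(t')}{|t-t'|^{1+2\sigma}}\,dt\,dt'\ \ge0. \tag{2.5}$$

[If the intervals touch, translate them apart and pass to the limit, using monotone convergence on the right.]

For an interval $J=(t_1,t_2)$ let

$$\ell_J(t)=\frac{(t-t_1)(t_2-t)}{t_2-t_1},\qquad \psi(t)=\frac{t-t_1}{t_2-t}.$$

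The map $\psi$ takes $J$ onto $(0,\infty)$ and, up to one point, the exterior of $J$ onto $(-\infty,0)$. It satisfies

$$\psi/\psi'=\ell_J,\qquad |\psi(t)-\psi(t')|^2=\psi'(t)\psi'(t')|t-t'|^2. \tag{2.6}$$

For $t\in J$, the substitution $v=-\psi(t')/\psi(t)$ therefore gives

$$k_\sigma\int_{\Re\setminus J}\frac{|\ell_J(t')|^{\sigma-1/2}}{|t-t'|^{1+2\sigma}}\,dt'
=\frac{k_\sigma}{\ell_J(t)^{\sigma+1/2}}\int_0^\infty\frac{v^{\sigma-1/2}\,dv}{(1+v)^{1+2\sigma}}
=\frac{\lambda h_\sigma}{\ell_J(t)^{\sigma+1/2}}. \tag{2.7}$$

We also need a Hardy inequality. If $f\in\mathcal U$ is smooth or piecewise linear and vanishes outside $J$, then

$$h_\sigma\int_Jf^2\ell_J^{-2\sigma}\,dt\le[f]^2. \tag{2.8}$$

To prove it, we may assume that $f$ is smooth with compact support in $J$, by shrinking the support, mollifying and using Fatou's lemma. Define $F$, supported in $(0,\infty)$, by $F(\psi(t))=\psi'(t)^{\sigma-1/2}f(t)$. By (2.6), the integral in (2.8) equals $\int F(t)^2t^{-2\sigma}dt$.

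Moreover $[F]^2=[f]^2$. For $-1/2<\sigma<0$ this follows from (2.6) by a change of variables in the double integral with kernel $|t-t'|^{-1-2\sigma}$. Both sides are analytic in $\sigma$ for $\operatorname{Re}\sigma>-1/2$, so it holds for our $\sigma$ too.

Now let $g$ be the Riemann–Liouville derivative of $F$ of order $\sigma$. It is supported in $(0,\infty)$, has Fourier transform $(i\xi)^\sigma\hat F(\xi)$, and satisfies

$$t^{-\sigma}F(t)=\frac1{\Gamma(\sigma)}\int_0^1(1-v)^{\sigma-1}g(vt)\,dv .$$

By Minkowski's inequality (cf. [6, Theorem 329]), the $L_2$-norm of the left side is at most

$$\frac{\|g\|_{L_2}}{\Gamma(\sigma)}\int_0^1(1-v)^{\sigma-1}v^{-1/2}dv=h_\sigma^{-1/2}[F].$$

This proves (2.8).

Let $u\in\mathcal U$ be piecewise linear with compact support. The set $\{u\ne0\}$ consists of finitely many disjoint open intervals $J$. Let $f_J$ equal $|u|$ on $J$ and $0$ elsewhere, and put

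$$S_0=\sum_J[f_J]^2,\qquad S_1=\sum_{J\ne J'}[f_J,f_{J'}],$$

the second sum being over ordered pairs. By (2.5),

$$[\,|u|\,]^2=S_0+S_1,\qquad [u]^2\ge S_0-S_1 .$$

For $t\in J$ and $t'\in J'\ne J$ we have

$$2f_J(t)f_{J'}(t')\le f_J(t)^2\Big(\frac{\ell_{J'}(t')}{\ell_J(t)}\Big)^{\sigma-1/2}+f_{J'}(t')^2\Big(\frac{\ell_J(t)}{\ell_{J'}(t')}\Big)^{\sigma-1/2},$$

and also $\ell_{J'}(t')\le\operatorname{dist}(t',J)\le|\ell_J(t')|$. Insert these in (2.5), sum over the pairs, and apply (2.7) and (2.8). The result is

$$S_1\le\lambda h_\sigma\sum_J\int_Jf_J^2\ell_J^{-2\sigma}dt\le\lambda S_0 .$$

Thus $[\,|u|\,]\le K[u]$, where

$$K=\sqrt{\frac{1+\lambda}{1-\lambda}}=\tan\frac{\pi(2\sigma-1)}4. \tag{2.9}$$

If $u$ is smooth with compact support, apply this to its piecewise linear interpolants $u_n$ on finer and finer grids. They converge uniformly, and $|\hat u_n(\xi)|=O(1/(1+\xi^2))$ uniformly in $n$. So $[u_n]\to[u]$ by dominated convergence, while $[\,|u|\,]\le\liminf[\,|u_n|\,]$ by Fatou's lemma.

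Finally, let $u\in\mathcal U$ be any smooth function. Take a smooth $\chi\ge0$ with compact support that equals $1$ near $0$, and put $\chi_R(t)=\chi(t/R)$. For large $R$,

$$\chi_Ru=(u-u_\infty)+u_\infty\chi_R,\qquad |\chi_Ru|=(|u|-|u_\infty|)+|u_\infty|\chi_R .$$

Since $[\chi_R]=R^{1/2-\sigma}[\chi]\to0$, we arrive at the following.

**Lemma 2** *For $1<\sigma<3/2$ and every smooth $u\in\mathcal U$, we have $[\,|u|\,]\le K[u]$, with $K$ given by (2.9).*

Our last estimate converts smoothness into integrability. Let $2\le q<2\sigma$, let $u$ be smooth and equal to $u_\infty$ outside $[-1,2]$, and put $\phi=g(u)$ with $g=\operatorname{arcsinh}$. We have

$$g(a)-g(a')=\tfrac12\int g''(\xi)\big(|a-\xi|-|a'-\xi|\big)d\xi,\qquad \int|g''|=2 .$$

So Lemma 2 and Minkowski's inequality give $[\phi]\le K[u]$.

By (2.8), the $L_2$-norm of $u-u_\infty$ is $O([u])$. The Cauchy–Schwarz inequality then gives $\int|\hat u|=O([u])$, and hence $\sup|u-u_\infty|=O([u])$. The oscillation of $\phi$ is therefore at most some $\beta>0$ with $\beta=O(\log(2+[u]))$.

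For $h>0$ write $\phi'(t)=(\phi(t+h)-\phi(t))/h+\phi_h(t)$. The first term is at most $\beta/h$ in absolute value. Since $|1-(\exp(iv)-1)/(iv)|\le2|v|^{\sigma-1}$ for real $v\ne0$, Plancherel's theorem gives $\|\phi_h\|_{L_2}\le2h^{\sigma-1}[\phi]$. Taking $h=2\beta/a$ and using Chebyshev's inequality, we see that for every $a>0$ the set $\{|\phi'|>a\}$ has measure at most

$$La^{-2\sigma},\qquad L=16(2\beta)^{2\sigma-2}K^2[u]^2 .$$

It follows that

$$\int_0^1|\phi'|^q\,dt\le\int_0^\infty qa^{q-1}\min\{1,La^{-2\sigma}\}\,da=O(L^{q/(2\sigma)}).$$

As $q<2\sigma$, the logarithm in $\beta$ can be absorbed, and we obtain:

**Lemma 3** *Let $2\le q<2\sigma<3$, and let $u$ be smooth and equal to $u_\infty$ outside $[-1,2]$. Then*

$$\int_0^1\Big(\frac{|u'|}{\sqrt{1+u^2}}\Big)^qdt=O(1+[u]^2),$$

*with a constant depending only on $q$ and $\sigma$.*

## 3. The Homotopy Algorithm with Bisection

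We keep the Newton steps of [15] and change only the choice of targets. The algorithm tries to halve $w$ in one step, and bisects on a logarithmic scale whenever the test in Lemma 1 (a) fails. Fix an accuracy $\delta\in(0,1)$ and let $n=\lceil\log_2(1/\delta)\rceil$.

**Bisection Algorithm**

*Step 0:* Choose any interior $x$ and let $\omega=x(Qx+c)$. Form the list of intervals $[0,1],[1,2],\dots,[n-1,n]$.

*General step:* Remove the first interval $[t_1,t_2]$ from the list, and solve (2.3) with $w=2^{-t_2}\omega$.

* If $\|d\|_{4,\omega}\le1/4$, *accept* the interval and replace $x$ by $x(e+d)$.
* Otherwise *reject* it, keep $x$, and put its two halves at the front of the list, the left half first.

Stop when the list is empty.

Each step solves one linear system, and neither $\gamma$ nor a good scaling of $Q$ needs to be known. By (2.4), every accepted point satisfies $\rho_w(x^+)\le\|d\|_{4,\omega}^2\le1/16$, so the iterates lie in Tseng's neighborhood of the path. [The use of a fourth-power norm to control the step is standard; see [10], [16].]

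By Lemma 1 (a) and induction, $x$ is near $x(2^{-t_1}\omega)$ whenever $[t_1,t_2]$ is removed from the list. On termination, $0<xs\le\delta\omega$.

## 4. Convergence Analysis

Fix $q\in[2,p)$ and choose $\sigma$ with $q<2\sigma<p$. By (1.1), $\tan(\pi(p-1)/4)=1/\gamma$. Hence (2.9) gives

$$\gamma K<1. \tag{4.1}$$

Fix a smooth function $r\ge1/2$ that equals $2^{-t/2}$ on $[0,1]$ and equals $1$ outside $[-1,2]$. Given $w>0$, let $x(t),s(t),y(t),z(t)$ be the vectors that belong to the weight $r(t)^2w$. All their components are smooth and equal to a constant outside $[-1,2]$.

Let $\varphi(\xi)=\frac12(1+\xi^2)^{-3/2}$, so that $\int\varphi=\int|\xi|\varphi=1$. We have $\sqrt{a^2+1}=\int|a-\xi|\varphi(\xi)d\xi$ (cf. [3]), because both sides have the same second derivative and the same value and slope at $0$. By homogeneity,

$$y_j(t)=\int\big|z_j(t)-2\xi\sqrt{w_j}\,r(t)\big|\,\varphi(\xi)\,d\xi .$$

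Lemma 2 and Minkowski's inequality now give

$$[y_j]\le K\big([z_j]+2\sqrt{w_j}\,[r]\big).$$

On the other hand, (2.1) implies $\hat z(\xi)=C\hat y(\xi)$, since the constant $b$ drops out. So the finite number $Z=(\sum_j[z_j]^2)^{1/2}$ satisfies

$$Z\le\gamma\Big(\sum\nolimits_j[y_j]^2\Big)^{1/2}\le\gamma K\big(Z+2[r]\sqrt{\|w\|_1}\big).$$

By (4.1),

$$Z^2=O(\|w\|_1). \tag{4.2}$$

On $[0,1]$ we have $x'-s'=z'$ and $x'/x+s'/s=-(\log2)e$, whence $x'/x=(z'-s\log2)/y$. Put $u_j=z_j/\sqrt{w_j}$. Since $s_j\le y_j$ and $y_j\ge\sqrt{z_j^2+w_j}$,

$$|x_j'/x_j|\le1+|u_j'|\big/\sqrt{1+u_j^2}.$$

Apply Lemma 3 to each $u_j$, multiply by $w_j$, sum over $j$, and use (4.2). This proves the basic estimate.

**Theorem 1** *Under Assumption A, for every $q\in[2,p)$ and every $w>0$,*

$$\int_0^1\Big\|\frac{d}{dt}\log x(2^{-t}w)\Big\|_{q,w}^q\,dt=O(\nu(w)),$$

*with a constant depending only on $\gamma$ and $q$.*

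It remains to count the steps. Let $v(t)=\|\frac d{dt}\log x(2^{-t}\omega)\|_{q,\omega}$. If an interval $J$ of length $h$ is rejected, then Lemma 1 (b) and $q\le4$ give $\int_Jv>1/9$. By Hölder's inequality,

$$\int_Jv^q>9^{-q}h^{1-q}.$$

Theorem 1 with $w=2^{-i}\omega$ shows that $\int_i^{i+1}v^q=O(\nu(\omega))$. Dyadic intervals of equal length do not overlap. So the number of rejected subintervals of $[i,i+1]$ of length $2^{-l}$ is at most

$$\min\big\{2^l,\ O(\nu(\omega)2^{-l(q-1)})\big\}.$$

Use the first bound when $2^l\le\nu(\omega)^{1/q}$ and the second otherwise. The sum over $l$ is $O(\nu(\omega)^{1/q})$. The number of steps spent on $[i,i+1]$ is one plus twice the number of rejections, so we have shown:

**Theorem 2** *Under Assumption A, for every $q\in[2,p)$ and every interior starting point, the bisection algorithm finds an interior $x$ with $xs\le\delta\omega$ in*

$$O\big(\nu(\omega)^{1/q}\lceil\log_2(1/\delta)\rceil\big)$$

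*steps, rejected steps included. The constant depends only on $\gamma$ and $q$.*

[For comparison with [15], note that $\nu(\omega)^{1/2}\le\|\omega\|/\min_j\omega_j$.]

## 5. A Matching Lower Bound

For $\theta\ge1$ let $\mathcal N_\theta$ be the set of interior $x$ with $\max_jx_js_j\le\theta\min_jx_js_j$.

If $\omega$ is a multiple of $e$, the bisection algorithm moves along segments contained in $\mathcal N_5$. Indeed, an accepted step for $w$ starts from a point with $\frac{15}{16}w\le xs\le2w$. At any point $(\tilde x,\tilde s)$ of the step, the components of $\tilde x/x$ lie in $[3/4,5/4]$. By (2.4), those of $x\tilde s/w$ lie in $[3/4,2]$. So the ratios of the products are at most $40/9$.

We now bound from below the number of segments of any polygonal line in $\mathcal N_\theta$. Fix $\theta\ge1$ and $q>p$. By (1.1) we can choose $\alpha\in(0,1/2)$ with

$$\gamma_0=\tan(\pi\alpha/2)<\gamma,\qquad 3-2\alpha\le q .$$

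We first build a parametric problem in $N$ variables in which the variables leave the support one after another. The remaining variables will drive the parameter.

Let $T$ be the $N\times N$ Cauchy matrix

$$T_{ij}=\frac{\sin\pi\alpha}{\pi(j-i+\alpha)} .$$

It is a section of a Toeplitz matrix whose entries are the Fourier coefficients of $\exp(\sqrt{-1}\,\alpha(\pi-t))$, $0<t<2\pi$. This function has modulus $1$ and real part at least $\cos\pi\alpha$. Hence $\|Tv\|\le\|v\|$ and $\langle v,Tv\rangle\ge\cos(\pi\alpha)\|v\|^2$, so that

$$2\langle v,Tv\rangle\ge\cos(\pi\alpha)\,(\|v\|^2+\|Tv\|^2).$$

This is equivalent to $\|v-Tv\|\le\gamma_0\|v+Tv\|$. Thus $C_0=(I+T)^{-1}(I-T)$ has norm at most $\gamma_0$.

For $\tau\in[0,N]$, consider the complementarity problem with slacks

$$s_i=(Tx)_i+i-\alpha-(1-\alpha)\tau,\qquad i=1,\dots,N. \tag{5.1}$$

It can be solved in closed form. Let $k=\lfloor\tau\rfloor$, $\eta=k+(1-\alpha)(\tau-k)$, and

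$$R(\xi)=(\xi-\eta)\prod_{j=1}^k\frac{\xi-j+\alpha}{\xi-j}.$$

Since $\eta-k\alpha=(1-\alpha)\tau$, the partial fraction expansion of $R$ is

$$R(\xi)=\xi-(1-\alpha)\tau+\frac{\sin\pi\alpha}\pi\sum_{j=1}^k\frac{x_j}{j-\xi},$$

where

$$x_j=\frac{\pi\alpha}{\sin\pi\alpha}(\eta-j)\prod_{l=1}^{j-1}\Big(1+\frac\alpha l\Big)\prod_{l=1}^{k-j}\Big(1-\frac\alpha l\Big),\qquad j\le k .$$

Put $x_j=0$ for $j>k$. Then (5.1) says that $s_i=R(i-\alpha)$. Hence $s_i=0$ for $i\le k$, and

$$s_i=(i-\alpha-\eta)\prod_{l=i-k}^{i-1}\Big(1-\frac\alpha l\Big)^{-1},\qquad i>k .$$

We have $\eta-j\ge(1-\alpha)(\tau-j)$ for $j\le k$, and $i-\alpha-\eta\ge(1-\alpha)(i-\tau)$ for $i>k$. So $x,s\ge0$, and $x$ is the solution.

Let $V\ge1$ be a constant to be chosen, and put $\zeta(\tau)=VN^{-\alpha}(x-s)$. By (2.1),

$$\zeta=C_0|\zeta|+b_0+\tau f,\qquad f=2(1-\alpha)VN^{-\alpha}(I+T)^{-1}e, \tag{5.2}$$

for some $b_0$ independent of $\tau$. Here $\|f\|\le2VN^{1/2-\alpha}$.

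The product $\prod_{l=1}^{j-1}(1\pm\alpha/l)$ lies between two positive constant multiples of $j^{\pm\alpha}$. The formulas above therefore show that, when $|\tau-j|\ge1$, the component $\zeta_j(\tau)$ has the sign of $\tau-j$ and

$$|\zeta_j(\tau)|\ge2aV(j/N)^\alpha|\tau-j|^{1-\alpha},$$

where $a>0$ depends only on $\alpha$. Treating $j\ge N/4$ and $j<N/4$ separately, and using $\alpha<1/2$, we deduce

$$|\zeta_j(\tau)|\ge aV\min\{j,|\tau-j|\}^{1-\alpha}\qquad\text{if }\tau\in[N/2,N],\ |\tau-j|\ge1. \tag{5.3}$$

Since $2(1-\alpha)>1$, the sum of $\zeta_j(\tau)^{-2}$ over the indices in (5.3) is bounded in terms of $\alpha$ alone. At most two indices are left out.

We next make the problem symmetric and attach $M=m-2N$ driving variables. Let

$$C_1=\frac12\begin{bmatrix}C_0+C_0^T&C_0-C_0^T\\C_0^T-C_0&-C_0-C_0^T\end{bmatrix},\qquad G=\frac NM\begin{bmatrix}f\\-f\end{bmatrix}e^T\quad(e\in\Re^M),$$

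$$C=\begin{bmatrix}C_1&G\\G^T&0\end{bmatrix},\qquad b=(b_0,-b_0,0).$$

The symmetric matrix $C_1$ maps $(v,v)$ to $(C_0v,-C_0v)$ and $(v,-v)$ to $(C_0^Tv,C_0^Tv)$. So $\|C_1\|\le\gamma_0$. Also $\|G\|\le3VN^{3/2-\alpha}/\sqrt M$. Take

$$N=\lfloor\varepsilon m^{1/(3-2\alpha)}\rfloor,$$

with $\varepsilon>0$ small enough in terms of $V,\alpha,\gamma$. Then $M\ge m/2$ and $\|C\|\le\gamma$ for all large $m$.

Define $Q=(I+C)^{-1}(I-C)$ and $c=-(I+Q)b/2$. This $Q$ is symmetric and satisfies Assumption A, and its equation (2.1) has the data $C$, $b$ just given. Consider the affine function

$$\tau(x)=\frac NM\sum_{j>2N}(x_j+s_j).$$

We make three observations about an interior point $x$ with products $w=xs$.

(i) Since $x_j+s_j\ge2\sqrt{w_j}$, we have $\tau(x)\ge2N\sqrt{\min_jw_j}$. Thus $\tau(x)>N$ if $w\ge e$. Also, if $x\in\mathcal N_\theta$ and $\tau(x)\le N$, then $w\le\theta e$.

(ii) The solution of (2.1) with zero weights is $(\zeta(0),-\zeta(0),0)$. By (2.2), the last $M$ components of $x+s$ have norm at most $2\sqrt{m\max_jw_j}/(1-\gamma)$. Hence

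$$\tau(x)\le N\sqrt{8\max\nolimits_jw_j}\,/(1-\gamma).$$

In particular $\tau(x)\le N/2$ if $w\le\delta_0e$, where $\delta_0=(1-\gamma)^2/32$.

(iii) Let $x\in\mathcal N_\theta$ and $\tau=\tau(x)\in[N/2,N]$. With this value of $\tau$ held fixed, the first $2N$ equations of (2.1) form a system of the same type, with matrix $C_1$ and constant term $(b_0+\tau f,-b_0-\tau f)$. By (5.2), its solution with zero weights is $(\zeta(\tau),-\zeta(\tau))$. By (i), each of its weights $w_i$ satisfies

$$\sqrt{\zeta_j^2+4w_i}-|\zeta_j|\le\min\{2\sqrt\theta,\ 2\theta/|\zeta_j|\}.$$

So (2.2) and the remark after (5.3) give

$$|x_j-s_j-\zeta_j(\tau)|\le E,\qquad j\le N,$$

where $E$ depends only on $\alpha,\gamma,\theta$, and not on $V$ or $N$.

Now fix $V\ge1$ so that $aV-E>2\sqrt\theta$. Suppose that a segment in $\mathcal N_\theta$ contains a point with $\tau=j+1$ and a point with $\tau=j-1$, for some integer $j\in[N/2+1,N-1]$. By (iii) and (5.3), $x_j>2\sqrt\theta$ at the first point and $s_j>2\sqrt\theta$ at the second. At their midpoint $x_js_j>\theta$ and $\tau=j\le N$, which contradicts (i).

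The values of $\tau$ on one segment therefore meet $[N/2,N]$ in an interval of length less than $3$. By (i) and (ii), a polygonal line leading from $xs\ge e$ to $xs\le\delta_0e$ takes every value of $\tau$ in $[N/2,N]$. It must have at least $N/6$ segments. We have established:

**Theorem 3** *Let $\gamma\in(0,1)$, $q>p$ and $\theta\ge1$. For every large $m$ there are a symmetric $m\times m$ matrix $Q$ satisfying Assumption A and a vector $c$ with the following property. Every polygonal line in $\mathcal N_\theta$ that joins a point with $xs\ge e$ to a point with $xs\le(1-\gamma)^2e/32$ has $\Omega(m^{1/q})$ segments. The constant depends only on $\gamma$, $q$ and $\theta$.*

[The condition number of this $Q$ is at most $((1+\gamma)/(1-\gamma))^2=\kappa$.]

## 6. Conclusion and Extensions

For fixed $\gamma$ and fixed $\theta\ge5$, Theorems 2 and 3 show that the worst-case number of segments in $\mathcal N_\theta$ needed to go from $x(e)$ to a point with $xs\le\delta_0e$ is $m^{1/p+o(1)}$. Primal Newton steps attain this number. The exponent is the same for symmetric and for nonsymmetric matrices. It is below $1/2$ for every fixed condition number, but no exponent below $1/2$ serves for all fixed condition numbers.

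The two bounds also show that the constant in Lemma 2 is best possible. Suppose that the lemma held for some $\sigma$ with a constant $K'\in[1,K)$, and choose $\gamma$ with $1/K<\gamma<1/K'$. Then $p<2\sigma$, yet the argument of §4 would prove Theorem 2 for all $q\in[2,2\sigma)$. This contradicts Theorem 3.

The upper bound carries over to the problem with free variables treated in [15, §6]. There the slack is $s=Qx+c-A^Tu$, and the free variables $v$ and multipliers $u$ satisfy $Ax+Bv=\bar b$ and $Hv+\bar h=B^Tu$, with $H$ positive definite. If $B$ has full row rank, eliminating $u$ and $v$ leaves (LCP) with the matrix $Q+A^T(BH^{-1}B^T)^{-1}A$. Theorem 2 applies whenever a diagonal scaling of this matrix satisfies Assumption A, whatever the number of free variables.

We have not decided whether Theorem 2 holds at $q=p$. Nor does Theorem 3 cover the one-sided wide neighborhoods, in which a few products may be much larger than the average.

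## References

[1] Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M., "Log-Barrier Interior Point Methods Are Not Strongly Polynomial," *SIAM J. Applied Algebra and Geometry*, 2 (2018), 140-178.

[2] Bourdaud, G. and Meyer, Y., "Fonctions qui opèrent sur les espaces de Sobolev," *J. Functional Analysis*, 97 (1991), 351-360.

[3] Chen, C. and Mangasarian, O. L., "A Class of Smoothing Functions for Nonlinear and Mixed Complementarity Problems," *Computational Optimization and Applications*, 5 (1996), 97-138.

[4] Deza, A., Nematollahi, E., and Terlaky, T., "How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds," *Mathematical Programming*, 113 (2008), 1-14.

[5] Gelfand, I. M. and Shilov, G. E., *Generalized Functions*, Vol. 1, Academic Press, New York, NY (1964).

[6] Hardy, G. H., Littlewood, J. E., and Pólya, G., *Inequalities*, 2nd ed., Cambridge University Press, Cambridge (1952).

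[7] Kojima, M., Mizuno, S., and Yoshise, A., "A Polynomial-Time Algorithm for a Class of Linear Complementarity Problems," *Mathematical Programming*, 44 (1989), 1-26.

[8] Lions, P.-L. and Mercier, B., "Splitting Algorithms for the Sum of Two Nonlinear Operators," *SIAM J. Numerical Analysis*, 16 (1979), 964-979.

[9] Ma, H., Végh, L. A., and Vladu, A., "Newton Steps are Faster for Linear Complementarity Problems," arXiv:2611.07815 (2026).

[10] Mądry, A., "Navigating Central Path with Electrical Flows: From Flows to Matchings, and Back," *Proc. 54th IEEE Symposium on Foundations of Computer Science* (2013), 253-262.

[11] Meyers, N. G., "An $L^p$-Estimate for the Gradient of Solutions of Second Order Elliptic Divergence Equations," *Annali della Scuola Normale Superiore di Pisa*, 17 (1963), 189-206.

[12] Murty, K. G., *Linear Complementarity, Linear and Nonlinear Programming*, Heldermann, Berlin (1988).

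[13] Musina, R. and Nazarov, A. I., "A Note on Truncations in Fractional Sobolev Spaces," arXiv:1701.04425 (2017).

[14] Todd, M. J. and Ye, Y., "A Lower Bound on the Number of Iterations of Long-Step Primal-Dual Linear Programming Algorithms," *Annals of Operations Research*, 62 (1996), 233-252.

[15] Tseng, P., "Complexity Analysis of a Linear Complementarity Algorithm Based on a Lyapunov Function," Report LIDS-P-1883, M.I.T., Cambridge, MA (1989).

[16] Vladu, A., "Breaking the Barrier of Self-Concordant Barriers: Faster Interior Point Methods for M-Matrices," arXiv:2504.20619 (2025).
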